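\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\pat}[1]{\begin{tikzpicture}[scale=0.32]
\foreach \x/\ya/\yb/\yc in {#1}{\foreach \y in {\ya,\yb,\yc}{\fill (\y,-\x) rectangle ++(1,-1);}}
\draw[gray] (0,-7) grid (7,0);\end{tikzpicture}}

\begin{document}

\title{Exponentially many optimal per-channel readouts\\ for two-dimensional Fourier compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only $K$ entries per row of a 2D Fourier array can be read, the mutual coherence obeys a lower bound due to Myers. On $p\times p$ grids with $p$ an odd prime, it is attained by placing shifted copies of a cyclic difference set in the rows. In this letter, we ask how much of this structure is forced by optimality. For every budget, we put the patterns attaining the bound in bijection with the families of $p$ difference sets that satisfy explicit moment conditions. A difference set is therefore necessary, but the rows need not be difference sets. For $p\equiv3\pmod 4$ and $K=(p-1)/2$, we construct exponentially many inequivalent optimal patterns, and we list all optimal patterns when $K$ is also prime. We further determine all patterns attaining the bound when the row length is prime and the number of rows is a prime power, and when both are powers of two.
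\end{abstract}

\section{Introduction}
Fourier compressed sensing (CS) recovers a sparse signal from a subset of its Fourier coefficients \cite{donoho}. In multi-channel radar and imaging hardware, the coefficients form a $P\times Q$ array, and each row (channel) may deliver only $K$ of them. Myers \cite{myers} proved a lower bound on the mutual coherence under this budget. Extending the $K=1$ design in \cite{kumari}, he attained it for odd prime $P=Q$ by shifting one cyclic difference set across the rows according to a Zadoff-Chu (ZC) sequence. The circular-shift structure is imposed in \cite{myers} to make the design tractable. This leaves open what the restriction discards: does an optimal readout need a difference set at all, and must its rows be difference sets?

For 1D signals, a sampling set meets the Welch bound exactly when it is a difference set \cite{xia}. The 2D answer is known for $K=1$. On a prime square grid the optimal patterns are then planar functions, which are quadratic by the theorem of Gluck \cite{gluck}, Hiramine \cite{hiramine}, and R\'onyai and Sz\H{o}nyi \cite{ronyai}. Grids of size $p^a\times p$ with $a\ge3$ are excluded for $K=1$ in \cite{turyn,mapott}. For $K>1$, patterns attaining the bound are semiregular divisible difference sets. Such sets have been built from products \cite{ionin} and from variants of McFarland's construction \cite{mcfarland,davis93,davis98}. To our knowledge, they have not been classified on prime square grids.

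This letter treats every budget $K$. We make the following contributions.
\begin{itemize}
\item We parametrize all patterns that attain the bound on a $p\times p$ grid. They exist if and only if $\Z_p$ has a difference set of size $K$.
\item For $p\equiv3\pmod4$, $p\ge7$ and $K=(p-1)/2$, we give $p^2\big[2\binom pK+(p-1)(p+2)\big]$ optimal patterns in closed form, and prove that there are no others when $K$ is prime. Only $2p^2(p-1)$ of them are of ZC type.
\item We settle all grids with $Q$ prime and $P$ a prime power, and show that $4\times2$ is the only power-of-two grid on which the bound is attained.
\end{itemize}

\begin{figure}[h]
\centering
\begin{tabular}{ccc}
\pat{0/1/2/4,1/2/3/5,2/1/5/6,3/3/4/6,4/3/4/6,5/1/5/6,6/2/3/5}&
\pat{0/3/5/6,1/1/4/6,2/2/3/4,3/1/2/5,4/1/2/5,5/2/3/4,6/1/4/6}&
\pat{0/1/2/4,1/1/2/3,2/2/4/6,3/2/3/6,4/1/4/5,5/1/3/5,6/4/5/6}\\
(A)&(B)&(C)
\end{tabular}
\caption{The three types of optimal $7\times7$ readout for $K=3$. Type (A) is the ZC design of \cite{myers}. In the other two examples, only the top row is a difference set.}
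\label{fig}
\end{figure}

\section{Tight patterns under a readout budget}
Let $P,Q\ge2$ and $1\le K<Q$. A \emph{pattern} is a set $\Omega\subset\Z_P\times\Z_Q$ whose rows $\Omega_x=\{y:(x,y)\in\Omega\}$ all have $K$ elements. With $\omega_N=\exp(-2\pi\sqrt{-1}/N)$, define
\begin{equation}
F(u,v)=\sum_{(x,y)\in\Omega}\omega_P^{ux}\omega_Q^{vy},\qquad n=\frac{K(Q-K)}{Q-1}.
\end{equation}
The point spread function (PSF) is $F/(PK)$, and the mutual coherence $\mu$ is its largest magnitude outside $(0,0)$. The budget gives $F(u,0)=0$ for $u\ne0$. By Parseval's theorem, $|F(u,v)|^2$ has mean $Pn$ over the pairs with $v\neq0$. This yields the bound of \cite{myers},
\begin{equation}\label{eq:bound}
\mu\ge\sqrt{\frac{Q-K}{KP(Q-1)}}.
\end{equation}
We call $\Omega$ \emph{tight} if equality holds, that is, if
\begin{equation}\label{eq:tight}
|F(u,v)|^2=Pn\quad\text{for all $u$ and all } v\ne0.
\end{equation}
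Whenever tight patterns exist, they are exactly the minimizers of $\mu$.

For a tight pattern, $Pn$ is a rational algebraic integer, and hence an integer. Inverting the Fourier transform of $|F|^2$ shows that every $(d,e)$ with $d\neq0$ occurs $PK^2/Q$ times as a difference of two points of $\Omega$. Thus $Q$ divides $PK^2$.

A $K$-subset $S\subset\Z_Q$ is a \emph{difference set} if each nonzero residue occurs equally often, say $\lambda$ times, as a difference of its elements. Equivalently, $|\sum_{s\in S}\omega_Q^{vs}|^2=n$ for all $v\ne0$, and then $n=K-\lambda$ is an integer \cite{baumert}. We allow $K=1$ and $K=Q-1$. For odd prime $P=Q$, a \emph{ZC pattern} has rows $\Omega_x=S+r(x)$, where $S$ is a difference set and $r$ is a polynomial of degree two.

\section{Characterization of tight patterns}
Let $Q=p$ be prime, and put $\zeta=\omega_p$, $\varpi=\zeta-1$ and $S(\zeta)=\sum_{s\in S}\zeta^s$. We use the following standard facts \cite{ireland}. The only integer relations among $1,\zeta,\dots,\zeta^{p-1}$ are the multiples of their sum. The element $\varpi$ is prime in $\Z[\zeta]$ with residue field $\F_p$, and $p$ is a unit times $\varpi^{p-1}$. The automorphisms $\sigma_v:\zeta\mapsto\zeta^v$, $v\neq0$, include complex conjugation. They commute, preserve the ideal $(\varpi)$, and fix residues modulo $\varpi$.

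Until Theorem~\ref{thm:rect}, let $p$ be odd and $h=(p-1)/2$. Let $\chi$ be the Legendre symbol and $g=\sum_x\zeta^{x^2}$ the Gauss sum. Then $g\bar g=p$, $\bar g=(-1)^hg$, and
\begin{equation}\label{eq:gauss}
\sum_{x\in\F_p}\zeta^{ax^2+bx}=\chi(a)\,g\,\zeta^{-b^2/(4a)}\qquad(a\neq0).
\end{equation}
In $\F_p$, with $0^0=1$, the sum $\sum_uu^i$ is $0$ for $0\le i<p-1$ and $-1$ for $i=p-1$. Hence, for a polynomial $\phi$ of degree less than $p$,
\begin{equation}\label{eq:deg}
\sum_uu^i\phi(u)=0\ \ (0\le i\le k)\ \Longrightarrow\ \deg\phi\le p-2-k.
\end{equation}

Our plan is to divide the PSF by $g$, as in the definition of the dual of a bent function \cite{kumar}, and to expand in powers of $\varpi$, as in the degree bounds of \cite{hou}. We need two lemmas, both of a classical kind. The first recognizes binary vectors by their energy $E(\alpha)=\frac1{p-1}\sum_{v\ne0}|\sigma_v\alpha|^2$.

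\begin{lemma}\label{lem:energy}
If $\alpha\in\Z[\zeta]$ and $\alpha\equiv K\pmod\varpi$, then $E(\alpha)\ge n$. Equality holds exactly when $\alpha=S(\zeta)$ for a $K$-subset $S$, which is then unique.
\end{lemma}
\begin{IEEEproof}
There is a unique integer vector $(a_y)$ with $\alpha=\sum_ya_y\zeta^y$ and $\sum_ya_y=K$. Parseval's theorem gives $K^2+(p-1)E(\alpha)=p\sum_ya_y^2\ge pK$, with equality exactly when every $a_y$ is $0$ or $1$.
\end{IEEEproof}

\begin{lemma}\label{lem:mom}
Let $\gamma=\sum_kc_k\zeta^{t_k}$ with $c_k\in\Z$, and let $s_d=\sum_kc_kt_k^d\in\F_p$. Then $\gamma/g\in\Z[\zeta]$ if and only if $s_0=\dots=s_{h-1}=0$. In that case, $\gamma/g\equiv-s_h\pmod\varpi$.
\end{lemma}
\begin{IEEEproof}
Taking $0\le t_k<p$, we have $\gamma=\sum_db_d\varpi^d$ with $b_d=\sum_kc_k\binom{t_k}{d}$. An integer is either prime to $\varpi$ or divisible by $\varpi^{p-1}$, and $p-1>h$. So $\varpi^h$ divides $\gamma$ exactly when $p$ divides $b_0,\dots,b_{h-1}$. Since $\binom td$ is a polynomial in $t$ with leading term $t^d/d!$, this is equivalent to $s_0=\dots=s_{h-1}=0$, and then $\gamma/\varpi^h\equiv s_h/h!\pmod\varpi$. For $\gamma=g$, we have $s_d=\sum_xx^{2d}$, so $g/\varpi^h\equiv-1/h!$. As $g$ divides $p$, this quotient is a unit, and both claims follow.
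\end{IEEEproof}

For a family $(A_u)_{u\in\F_p}$ of $K$-subsets of $\F_p$, define the moments $m_{i,j}=\sum_u\sum_{a\in A_u}u^ia^j\in\F_p$.

\begin{theorem}[Duality]\label{thm:dual}
Let $P=Q=p$ be an odd prime. For every tight pattern, there are a unique sign $\epsilon$ and unique difference sets $A_u$ of size $K$ such that
\begin{equation}\label{eq:dual}
F(u,1)=\epsilon\,g\,A_u(\zeta)\qquad(u\in\F_p).
\end{equation}
The map $\Omega\mapsto(A_u)$ is a bijection from the tight patterns onto the families of difference sets of size $K$ that satisfy
\begin{equation}\label{eq:cond}
m_{0,h}=\pm K,\qquad m_{i,j}=0\ \text{ for all other } i+j\le h.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: the difference sets.} Let $\Omega$ be tight. Both $pn$ and $(p-1)n=K(p-K)$ are integers, so $n$ is an integer and $n\equiv K^2\not\equiv0\pmod p$. The conjugate numbers $F(u,1)$ and $\overline{F(u,1)}$ contain the same power of $\varpi$, and their product is $pn$. Therefore $\alpha_u=F(u,1)/g$ lies in $\Z[\zeta]$ and $\alpha_u\bar\alpha_u=n$. Modulo $\varpi$, this reads $\alpha_u^2\equiv K^2$, so $\epsilon_u\alpha_u\equiv K$ for a unique sign $\epsilon_u$. Also, $|\sigma_v\alpha_u|^2=n$ for all $v\ne0$. By Lemma~\ref{lem:energy}, $\epsilon_u\alpha_u=A_u(\zeta)$ for a unique $K$-subset $A_u$, and $A_u$ is a difference set.

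\emph{Step 2: the moments.} For arbitrary signs $\epsilon_u$ and $K$-subsets $A_u$, the inverse Fourier transform of $u\mapsto\epsilon_ugA_u(\zeta)$ is
\begin{equation}\label{eq:inv}
f(x)=\frac{(-1)^h}{g}\sum_u\epsilon_u\sum_{a\in A_u}\zeta^{a-ux}.
\end{equation}
Consider the property
\begin{equation}\label{eq:int}
f(x)\in\Z[\zeta]\ \text{ and }\ f(x)\equiv K\ (\mathrm{mod}\ \varpi)\quad\text{for all }x.
\end{equation}
By Lemma~\ref{lem:mom}, it holds if and only if, for all $x$, the sum $\sum_u\epsilon_u\sum_{a\in A_u}(a-ux)^d$ is $0$ for $d<h$ and $(-1)^{h+1}K$ for $d=h$. These sums are polynomials in $x$ of degree less than $p$. Comparing coefficients, \eqref{eq:int} is equivalent to
\begin{equation}\label{eq:signed}
\sum_u\epsilon_u\!\sum_{a\in A_u}\!u^ia^j=
\begin{cases}(-1)^{h+1}K,&(i,j)=(0,h),\\0,&\text{other } i+j\le h.\end{cases}
\end{equation}

\emph{Step 3: the signs agree.} For a tight pattern, $f(x)=\Omega_x(\zeta)$, so \eqref{eq:int} and \eqref{eq:signed} hold. Taking $j=0$ gives $\sum_u\epsilon_uu^i=0$ for $0\le i\le h$. By \eqref{eq:deg}, the polynomial $\phi$ interpolating $u\mapsto\epsilon_u$ has degree less than $h$. Then $\phi^2-1$ has $p$ roots and degree less than $p$, so $\phi$ is constant. This proves \eqref{eq:dual} and \eqref{eq:cond}. The family $(A_u)$ determines $\epsilon$ through \eqref{eq:signed}, and then $\Omega$ through \eqref{eq:inv}. Hence the map is injective.

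\emph{Step 4: the converse.} Let difference sets $A_u$ satisfy \eqref{eq:cond}. Choose the constant sign for which \eqref{eq:signed} holds, and define $f$ by \eqref{eq:inv}. Then \eqref{eq:int} holds, so $E(f(x))\ge n$ for all $x$. Parseval's theorem gives $\sum_x|f(x)|^2=pn$. Applying each $\sigma_v$ and averaging, we get $\sum_xE(f(x))=pn$. Thus equality holds in Lemma~\ref{lem:energy} for every $x$, and $f(x)=\Omega_x(\zeta)$ for $K$-subsets $\Omega_x$. The resulting pattern satisfies \eqref{eq:dual}. It is tight because $F(uv,v)=\sigma_vF(u,1)$.
\end{IEEEproof}

We call $(A_u)$ the \emph{dual family} of $\Omega$. Step 4 is what makes the parametrization usable: the congruences \eqref{eq:cond} already force the inverse transform to be binary and to meet the budget.

\begin{corollary}\label{cor:exist}
For an odd prime $p$, the bound \eqref{eq:bound} is attained on the $p\times p$ grid if and only if $\Z_p$ has a difference set of size $K$.
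\end{corollary}

Sufficiency is the construction of \cite{myers}, and necessity is Theorem~\ref{thm:dual}. In particular, the condition $(p-1)\mid K(K-1)$ does not suffice. It holds for $(p,K)=(29,8)$ and $(43,7)$, where no difference set exists \cite{baumert}.

We next vary the number of channels, using Turyn's divisibility method \cite{turyn}. The patterns in \eqref{eq:frank} are set-valued versions of Frank sequences \cite{frank}.

\begin{theorem}[Rectangular grids]\label{thm:rect}
(i) Let $Q=p$ be any prime and $P\ne p$ a prime power. A pattern is tight if and only if $P=p^2$ and
\begin{equation}\label{eq:frank}
\Omega_{r+pz}=S_r+\tau(r)z\qquad(0\le r,z<p),
\end{equation}
where $\tau$ is a permutation of $\F_p$ and each $S_r$ is a difference set.

(ii) If $P$ and $Q$ are powers of two, a tight pattern exists if and only if $(P,Q,K)=(4,2,1)$.
\end{theorem}
\begin{IEEEproof}
The ring $\Z[\omega_{p^a}]$ has a single prime above $p$. So, when $P$ and $Q$ are powers of $p$, each $F(u,v)$ in \eqref{eq:tight} has half the valuation of $Pn$ at that prime.

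(i) Let $\Omega$ be tight. Since $p\mid PK^2$, we have $P=p^a$ with $a\ge2$, and $p$ divides every $F(u,1)$. Put $L=P/p$. For $0\le r<L$, let $B_r=\{(z,y)\in\F_p^2:y\in\Omega_{r+Lz}\}$. For $1\le u<p$,
\begin{equation}
F(u,1)=\sum_{r=0}^{L-1}\omega_P^{ur}\beta_{r,u},\qquad \beta_{r,u}=\sum_{(z,y)\in B_r}\zeta^{uz+y}.
\end{equation}
The numbers $\omega_P^{ur}$ form a basis of $\Z[\omega_P]$ over $\Z[\zeta]$, so $p\mid\beta_{r,u}$. Hence the numbers of points of $B_r$ on the $p$ lines $uz+y=t$ are congruent modulo $p$. If $\beta_{r,u}\ne0$, they are not all equal, so each is $0$ or $p$. If instead $\beta_{r,u}=0$ for all $u\ne0$, the rows of $B_r$ coincide. In both cases, $\Omega_{r+Lz}=S_r+\tau(r)z$ for some slope $\tau(r)$ and some $K$-subset $S_r$. For all $u$, this gives
\begin{equation}\label{eq:slopes}
F(u,1)=p\sum_{r:\ \tau(r)\equiv-u}\omega_P^{ur}S_r(\zeta).
\end{equation}

Suppose that $a\ge3$. If $p=2$, then $a\geq4$, because $F(0,1)$ is an integer with square $2^a$. In every case, $p\varpi$ divides $F(1,1)$. By the basis property, $\varpi$ divides each $S_r(\zeta)$ that appears in \eqref{eq:slopes} for $u=1$. Since $S_r(\zeta)\equiv K$, none appears, and $F(1,1)=0$. This contradicts \eqref{eq:tight}.

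Thus $a=2$. No sum in \eqref{eq:slopes} is empty, so $\tau$ is a permutation, and then $|S_r(\zeta)|^2=n$ for all $r$. Applying the $\sigma_v$ shows that each $S_r$ is a difference set. Conversely, \eqref{eq:frank} gives $|F(u,v)|=p|S_r(\zeta^v)|=p\sqrt n$ for $v\ne0$, where $\tau(r)=-u/v$.

(ii) Let $\Omega$ be tight, with $P=2^a$, $Q=2^b$, and $K$ an odd multiple of $2^c$. The integer $F(0,Q/2)$ has square $Pn$, so $a$ is even. Every $F(u,v)$ with $v\ne0$ is divisible by $2^s$, where $s=a/2+c$.

The sum $\sum_vF(0,v)$ is a multiple of $Q$. In it, $F(0,Q/2)$ is an odd multiple of $2^s$, and $F(0,0)=PK$ is an even multiple. The remaining terms add up to traces from the fields $\mathbb Q(\omega_{2^k})$ with $k\ge2$, where all algebraic integers have even trace. The sum is thus an odd multiple of $2^s$, so $Q\mid2^s$.

Let $e_x=\sum_{y\in\Omega_x}(-1)^y$, so that $|e_x|\le\min(K,Q-K)$. Then
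\begin{equation}
F(1,Q/2)=\sum_{0\le x<P/2}(e_x-e_{x+P/2})\,\omega_P^x
\end{equation}
is a nonzero multiple of $Q$, written in an integral basis. Some coefficient has magnitude at least $Q$, which forces $K=Q/2$. Now $Pn=PQ^2/(4(Q-1))$ is an integer only for $Q=2$. Since $a$ is even, part (i) finishes the proof.
\end{IEEEproof}

\section{Constructions beyond circular shifts}
By \eqref{eq:gauss}, the dual sets of a ZC pattern are translates of one difference set. New patterns arise when we mix different difference sets. Let $p\equiv3\pmod4$, $p\ge7$ and $K=h$. The nonzero squares $\R\subset\F_p$ form a difference set, and so do the nonsquares $-\R$. Here $g^2=-p$ and $(\pm\R)(\zeta)=(-1\pm g)/2$. We call the translates of $\pm\R$ \emph{Paley sets}.

For $t\neq0$, the change of coordinates
\begin{equation}\label{eq:sym}
(x,y)\mapsto\big(tx+x_0,\ t(y+bx)+y_0\big)
\end{equation}
replaces $F(u,1)$ by $\zeta^{x_0u+y_0}\sigma_tF(u+b,1)$. It therefore preserves tightness and replaces $A_u$ by $tA_{u+b}+x_0u+y_0$.

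\begin{theorem}[Half budget]\label{thm:paley}
Let $p\equiv3\pmod4$ be prime, $p\ge7$ and $K=(p-1)/2$. Up to \eqref{eq:sym}, the tight $p\times p$ patterns whose dual sets are Paley sets are exactly the following:
\begin{itemize}
\item[(A)] $\Omega_x=x^2+S$, where $S=\R$ or $S=-\R$;
\item[(B)] $\Omega_x=\{x^2-z^2:z\in\F_p\}\setminus\{0\}$;
\item[(C)] $\Omega_0=\R$ and $\Omega_x=xT$ for $x\ne0$, where $T$ is an arbitrary $K$-subset of $\F_p$.
\end{itemize}
Including all images under \eqref{eq:sym}, the three types are disjoint and contain $2p^2(p-1)$, $p^3(p-1)$ and $2p^2\binom pK$ patterns, respectively.
\end{theorem}
\begin{IEEEproof}
Write $A_u=c(u)+\delta_u\R$, where $\delta_u=\pm1$ and $c$ is a polynomial of degree $d<p$. The sum $\sum_{r\in\R}r^j$ is $0$ for $0<j<h$ and $K$ for $j\in\{0,h\}$. In particular, the elements of $A_u$ sum to $Kc(u)$, so $c$ and $\delta$ are unique. Let $\Delta=\sum_u\delta_u$, an odd integer in $[-p,p]$. Since $h$ is odd, \eqref{eq:cond} becomes
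\begin{align}
&\textstyle\sum_uu^ic(u)^j=0\qquad(j<h,\ i+j\le h),\label{eq:c1}\\
&\textstyle\sum_uc(u)^h+\Delta\equiv\pm1\pmod p.\label{eq:c2}
\end{align}

We claim that \eqref{eq:c1} holds if and only if $d\le2$. If $d\le2$, the summand has degree at most $i+2j<p-1$, so the sum vanishes. Suppose that \eqref{eq:c1} holds with $d\ge3$, and take $j=\lfloor2h/d\rfloor$. Then $1\le j<h$ and $\deg c^j=dj<p$, so \eqref{eq:deg} gives $dj\le h+j-1$. The choice of $j$ gives $2h\le dj+d-1$. Together these imply $(d-2)j\le d-3$, which is false.

If $d\le1$, then $\sum_uc(u)^h=0$, and \eqref{eq:c2} means $\Delta=\pm1$. There are $p^2$ choices of $c$ and $2\binom pK$ choices of $\delta$.

If $d=2$ and $c$ has leading coefficient $a$, then $\sum_uc(u)^h=-\chi(a)$. So \eqref{eq:c2} means $\Delta\equiv0$ or $\Delta\equiv2\chi(a)$. In the first case, all $\delta_u$ are equal. In the second, $\Delta=-\chi(a)(p-2)$, so $\delta_u=-\chi(a)$ for all but one $u$. These cases give $2$ and $p$ choices of $\delta$ for each of the $p^2(p-1)$ quadratics. Theorem~\ref{thm:dual} now yields the three counts.

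It remains to identify the patterns. Summing over the rows in (A), (B) and (C), we find that $F(u,1)$ equals, respectively,
\begin{equation*}
g\zeta^{-u^2/4}S(\zeta),\quad
g\zeta^{-u^2/4}\,\frac{1-g}2-p\mathbf 1_{u=0},\quad
\frac{g+\theta_up}{2},
\end{equation*}
where $\theta_u=1$ if $-u\in T$ and $\theta_u=-1$ otherwise. All three have squared magnitude $p(p+1)/4=pn$. For (A), $c(u)=-u^2/4$ and $\delta$ is constant. For (B), $c(u)=-u^2/4$ and $\delta_u=1$ except at $u=0$. For (C), $c=0$ and $\delta=\theta$, which is an arbitrary sign vector with $\Delta=-1$.

Every family found above takes one of these forms under \eqref{eq:sym}. Choose $b$ to move the exceptional index, if there is one, to $0$. Choose $t$ to make the leading coefficient $-1/4$ when $d=2$, or to make $\Delta=-1$ when $d\le1$. Finally, choose $x_0$ and $y_0$ to cancel the affine part of $c$.
\end{IEEEproof}

\begin{corollary}\label{cor:all}
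If $K$ is an odd prime and $p=2K+1$ is prime, then Theorem~\ref{thm:paley} lists all $p\times p$ patterns of minimum coherence. Their number is $p^2\big[2\binom pK+(p-1)(p+2)\big]$.
\end{corollary}
\begin{IEEEproof}
We recall why every difference set $A$ of size $K$ is a Paley set. Here $n=(p+1)/4>\lambda$ and $p\nmid n$. Under these conditions, the second multiplier theorem \cite{baumert} states that $tA$ is a translate of $A$ whenever $t$ is congruent modulo $p$ to a power of each prime factor of $n$. By quadratic reciprocity, these factors lie in $\R$. Each generates $\R$, because $|\R|$ is prime. After translating $A$ so that its elements sum to zero, we get $tA=A$ for all $t\in\R$. Hence $A=\pm\R$.
\end{IEEEproof}

Type (C) consists of $K$ lines through the origin, as in Dillon's partial spreads \cite{dillon}, with their common point replaced by one Paley row. It never has the circular-shift structure, since otherwise $T$ and $-T$ would both be translates of $\R$. There are only $p^3(p-1)^2$ invertible affine maps that take rows to rows, and $\binom pK\ge2^p/(p+1)$. So for every $p$ in Theorem~\ref{thm:paley}, type (C) contains at least $2^{p+1}/p^4$ patterns that are inequivalent under these maps. Taking complements gives the corresponding results for $K=(p+1)/2$.

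New patterns also occur at smaller budgets. Let $p$ be any odd prime, $\nu$ a nonsquare, and $S$ a difference set consisting of nonzero squares. Define
\begin{equation}\label{eq:pencil}
\Omega_x=\{-x^2/(4s)-\nu s:\ s\in S\}.
\end{equation}
Two distinct elements $s,s'$ give the same entry only if $x^2=4\nu ss'$, which is impossible. By \eqref{eq:gauss}, $F(u,1)=\chi(-1)g\sum_{s}\zeta^{(u^2-\nu)s}$, so the pattern is tight with $A_u=(u^2-\nu)S$. This applies to the quartic residue difference sets, where $p=4t^2+1$ with $t\geq3$ odd, and to the octic residues for $p=73$ \cite{baumert}. In these cases each $A_u$ sums to zero, and the $A_u$ are not all equal because $\sum_u\chi(u^2-\nu)=-1$. Thus \eqref{eq:pencil} is not a ZC pattern.

Finally, we show that a difference set of size $K$ in $\Z_Q$ is not needed on general grids. The example uses McFarland's device of blocks with disjoint spectra \cite{mcfarland}. Its parameters and group are those of Davis \cite{davis93} (see also \cite{davis98}), and we only verify a version that fits a grid. For any prime $p$, take $(P,Q,K)=(p^2(p+1),p^2,p)$. Then $Pn=p^4$, while $n=p^2/(p+1)$ is not an integer. Index the rows by $(i,x)\in\Z_{p+1}\times\Z_{p^2}\cong\Z_P$, and set
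\begin{align*}
\Omega_{i,x}&=\{(i+pr)x+r:\ 0\le r<p\}&&(0\le i<p),\\
\Omega_{p,\,r+pz}&=\{y:\ y\equiv rz\ (\mathrm{mod}\ p)\}&&(0\le r,z<p).
\end{align*}
For $i<p$, the transform of block $i$ is $F_i(u,v)=p^2\sum_r\omega_{p^2}^{vr}$, summed over the $r$ with $u+v(i+pr)\equiv0\pmod{p^2}$. If $p\nmid v$, exactly one pair $(i,r)$ contributes and $F_p=0$. If $p\mid v$ and $v\ne0$, then $F_i=0$ for $i<p$, while $|F_p|=p^2$ by Theorem~\ref{thm:rect}(i). Each value of $F$ has the form $\sum_i\omega_{p+1}^{wi}F_i(u,v)$, so \eqref{eq:tight} holds.

\section{Numerical Examples}
Table~\ref{tab} evaluates the exact counts of Theorem~\ref{thm:paley} for three grids covered by Corollary~\ref{cor:all}. The first two are the examples used in \cite{myers}. ZC patterns make up about $9.7\%$ of the minimizers for $p=7$ and about $1.9\%$ for $p=11$.

\begin{table}[h]
\caption{Number of $p\times p$ patterns of minimum coherence}
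\label{tab}
\centering
\begin{tabular}{crrrr}
\hline
$(p,K)$&(A)&(B)&(C)&Total\\\hline
$(7,3)$&588&2\,058&3\,430&6\,076\\
$(11,5)$&2\,420&13\,310&111\,804&127\,534\\
$(23,11)$&23\,276&267\,674&1\,430\,498\,524&1\,430\,789\,474\\\hline
\end{tabular}
\end{table}

The freedom in type (C) can serve other design goals at no cost in coherence. The readout of any one channel can be prescribed arbitrarily. Alternatively, with $T=\{1,\dots,K\}$, every channel $x\ne0$ reads $x,2x,\dots,Kx$ at a constant stride, as in Fig.~\ref{fig}(C). All tight patterns of a given size and budget have the same PSF magnitude, and hence the same coherence-based recovery guarantees \cite{benhaim}. We have not compared their empirical recovery rates.

\section{Conclusions}
We characterized the readouts that attain the per-channel coherence bound, for every budget, when the row length is prime and the number of channels is a prime power. On square grids, the PSF of such a readout encodes $p$ difference sets subject only to moment conditions. Restricting to circular shifts therefore loses no attainable budget on these grids, but it can discard exponentially many optimal patterns. Turning the parametrization into an explicit list for other budgets requires knowing all difference sets of that size and solving \eqref{eq:cond} for them. The characterization for general composite dimensions remains open.

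\begin{thebibliography}{99}
\bibitem{donoho} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 1289--1306, 2006.
\bibitem{myers} N. J. Myers, ``Two-dimensional Fourier compressed sensing under a fixed readout budget per channel,'' arXiv:2607.03611, 2026.
\bibitem{kumari} P. Kumari, N. J. Myers, and R. W. Heath, ``Adaptive and fast combined waveform-beamforming design for mmWave automotive joint communication-radar,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 15, pp. 996--1012, 2021.
\bibitem{xia} P. Xia, S. Zhou, and G. B. Giannakis, ``Achieving the Welch bound with difference sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 1900--1907, 2005.
\bibitem{gluck} D. Gluck, ``A note on permutation polynomials and finite geometries,'' \emph{Discrete Math.}, vol. 80, pp. 97--100, 1990.
\bibitem{hiramine} Y. Hiramine, ``A conjecture on affine planes of prime order,'' \emph{J. Combin. Theory Ser. A}, vol. 52, pp. 44--50, 1989.
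\bibitem{ronyai} L. R\'onyai and T. Sz\H{o}nyi, ``Planar functions over finite fields,'' \emph{Combinatorica}, vol. 9, pp. 315--320, 1989.
\bibitem{turyn} R. J. Turyn, ``Character sums and difference sets,'' \emph{Pacific J. Math.}, vol. 15, pp. 319--346, 1965.
\bibitem{mapott} S. L. Ma and A. Pott, ``Relative difference sets, planar functions, and generalized Hadamard matrices,'' \emph{J. Algebra}, vol. 175, pp. 505--525, 1995.
\bibitem{ionin} Y. J. Ionin, ``A technique for constructing divisible difference sets,'' \emph{J. Geom.}, vol. 67, pp. 164--172, 2000.
\bibitem{mcfarland} R. L. McFarland, ``A family of difference sets in non-cyclic groups,'' \emph{J. Combin. Theory Ser. A}, vol. 15, pp. 1--10, 1973.
\bibitem{davis93} J. A. Davis, ``New constructions of divisible designs,'' \emph{Discrete Math.}, vol. 120, pp. 261--268, 1993.
\bibitem{davis98} J. A. Davis, ``New semiregular divisible difference sets,'' \emph{Discrete Math.}, vol. 188, pp. 99--109, 1998.
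\bibitem{baumert} L. D. Baumert, \emph{Cyclic Difference Sets}. Springer, 1971.
\bibitem{ireland} K. Ireland and M. Rosen, \emph{A Classical Introduction to Modern Number Theory}, 2nd ed. Springer, 1990.
\bibitem{kumar} P. V. Kumar, R. A. Scholtz, and L. R. Welch, ``Generalized bent functions and their properties,'' \emph{J. Combin. Theory Ser. A}, vol. 40, pp. 90--107, 1985.
\bibitem{hou} X.-D. Hou, ``$p$-ary and $q$-ary versions of certain results about bent functions and resilient functions,'' \emph{Finite Fields Appl.}, vol. 10, pp. 566--582, 2004.
\bibitem{frank} R. L. Frank and S. A. Zadoff, ``Phase shift pulse codes with good periodic correlation properties,'' \emph{IRE Trans. Inf. Theory}, vol. 8, pp. 381--382, 1962.
\bibitem{dillon} J. F. Dillon, ``Elementary Hadamard difference sets,'' Ph.D. dissertation, Univ. of Maryland, 1974.
\bibitem{benhaim} Z. Ben-Haim, Y. C. Eldar, and M. Elad, ``Coherence-based performance guarantees for estimating a sparse vector under random noise,'' \emph{IEEE Trans. Signal Process.}, vol. 58, pp. 5030--5043, 2010.
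\end{thebibliography}

\end{document}
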